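# The Gaussian Multiple Access Wiretap Channel with Common Message: Capacity at Every SNR for a Weak Eavesdropper and Bounded Power Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian multiple-access wiretap channel with common message (MAWC-CM) of Zivari-Fard, Akhbari, Ahmadian-Attari and Aref. Let $\tau=\sigma_1^2/\sigma_2^2$ be the ratio of the legitimate receiver's noise variance to the eavesdropper's. We determine the whole secrecy capacity region when $\tau\le 1/20$ and $\min_iP_i\ge5\tau^2\min\{\sigma_2^2,\max_iP_i\}$. This covers every SNR as long as the two powers are within a factor $1/(5\tau^2)\ge80$ of each other. The optimal scheme sends Gaussian bursts in subspaces selected by the common message. In an explicit low-power part of this range, we prove that the known superposition inner bound is strictly suboptimal, even with arbitrary inputs on any fixed number of channel uses.

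## I. Introduction

Wyner [1] introduced the wiretap channel, and Csiszár and Körner [2] added a message that the eavesdropper must also decode. Tekin and Yener [3] studied the degraded Gaussian channel with several transmitters, for which they found an achievable region and the secrecy sum capacity. Later work gave half-bit approximations for weak eavesdroppers [4] and secure degrees of freedom [5].

Zivari-Fard et al. [6] combined the models of [2] and [3] in the MAWC-CM. Their Gaussian inner bound superimposes constant-power confidential codewords on a common codeword. Their Gaussian outer bound constrains only $R_0$ and $R_1+R_2$.

The individual rates are hard to bound because one transmitter can jam for the other. A converse must rule out aligned inputs whose sum has unusually small entropy. Gaussian optimality cannot be presumed in such problems: on the interference channel it fails at fixed powers [7], and a recent preprint shows that it can fail even with power control [8].

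In this paper, we find the capacity region of the Gaussian MAWC-CM when the eavesdropper's noise variance is at least twenty times the legitimate receiver's and the powers satisfy condition (2) below. The powers may be arbitrarily small. At small powers, one transmitter should jam in bursts. Bursts in time slots make the eavesdropper's signal non-Gaussian, which costs common rate. We remove this loss by letting the common message rotate the bursts. We then show that, under (2) and the low-power condition (6), no finite-letter version of the inner bound in [6] reaches capacity.

The converse uses several known tools:

- projection of score functions [9];
- their orthogonal decomposition over independent variables [10], [11];
- existence of extremal distributions [12];
- multiplicative perturbation of an extremizer [13].

The new step is to diagonalize the eavesdropper's Fisher information matrix. In that basis, the noise shared by the entropy terms enters only through Hermite polynomials of degree at least two, and its effect is of order $\tau^2$. Signalling by the choice of a subspace is known from noncoherent fading channels [14].

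Section II gives the model. Section III presents the outer bound, the matching scheme and the comparison with superposition coding. Section IV concludes, and the longer proofs are in the appendices.

## II. Notations and System Model

Logarithms are natural and $C(x)=\frac12\log(1+x)$. For a random vector, $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. For scalar random variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$.

**Definition 1.** The Gaussian MAWC-CM has outputs
$$Y=X_1+X_2+N_1,\qquad Z=X_1+X_2+N_2 \tag{1}$$
at the legitimate receiver and the eavesdropper, where $N_j\sim\mathcal N(0,\sigma_j^2)$ and $0<\sigma_1^2<\sigma_2^2$. We rescale so that $\sigma_2^2=1$ and $\sigma_1^2=\tau$. Only the marginal channels matter, so we take $N_2=N_1+N'$ with $N'$ independent of $N_1$.

**Definition 2.** The messages $W_0,W_1,W_2$ are independent and uniform, with rates $R_0,R_1,R_2$. Encoder $i$ maps $(W_0,W_i)$ and private randomness to $X_i\in\mathbb R^n$, subject to $\mathbb E|X_i|^2\le nP_i$, where $P_i>0$. A rate triple is achievable if, as $n\to\infty$, all messages are reliably decoded from $Y$, the message $W_0$ is reliably decoded from $Z$, and $I(W_1,W_2;Z)=o(n)$. The secrecy capacity region $\mathcal C$ is the closure of the achievable set.

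Our main assumption, in these units, is
$$\tau\le\tfrac1{20},\qquad \min\{P_1,P_2\}\ge5\tau^2\min\{1,\max\{P_1,P_2\}\}. \tag{2}$$

**Definition 3.** The $n$-letter superposition region $\mathcal S_n$ is the closure of the set of nonnegative triples satisfying
$$\begin{aligned}
nR_0&\le I(U;Z),\\
nR_1&\le I(X_1;Y|X_2,U)-I(X_1;Z|U),\\
nR_2&\le I(X_2;Y|X_1,U)-I(X_2;Z|U),\\
n(R_1+R_2)&\le I(X_1,X_2;Y|U)-I(X_1,X_2;Z|U).
\end{aligned}\tag{3}$$
Here $U$ is arbitrary, and $X_1,X_2\in\mathbb R^n$ are independent given $U$ and satisfy the power constraints.

**Lemma 1.** $\mathcal S_n$ is the inner bound of [6, Theorem 2] applied to $n$ uses of (1), and $\mathcal C$ is the closure of $\bigcup_n\mathcal S_n$.

*Proof:* See Appendix A. ∎

## III. Gaussian MAWC-CM

For $p=(p_1,p_2)\in[0,\infty)^2$, put
$$\begin{aligned}
F_1(p)&=C(p_1/\tau)+C(p_2)-C(p_1+p_2),\\
F_2(p)&=C(p_2/\tau)+C(p_1)-C(p_1+p_2),\\
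F_{12}(p)&=C((p_1+p_2)/\tau)-C(p_1+p_2).
\end{aligned}$$
A *policy* is a random pair $p$ whose mean $Q=(Q_1,Q_2)$ satisfies $Q\le P=(P_1,P_2)$. Let
$$T(Q)=P_1+P_2+2\sqrt{(P_1-Q_1)(P_2-Q_2)}.$$
Define $\mathcal G$ as the union, over all policies, of the nonnegative triples with
$$\begin{aligned}
R_0&\le C(T(Q))-\mathbb E\,C(p_1+p_2),\\
R_1&\le\mathbb EF_1(p),\qquad R_2\le\mathbb EF_2(p),\\
R_1+R_2&\le\mathbb EF_{12}(p).
\end{aligned}\tag{4}$$

### A. Outer Bound

**Theorem 1** (Outer bound).

(a) If (2) holds, then $\mathcal C\subseteq\mathcal G$.

(b) For every $\tau<1$ and all powers, $\max_{\mathcal C}w\cdot R\le\max_{\mathcal G}w\cdot R$ for all weights $w\ge0$ with $\min\{w_1,w_2\}>\tau^2(w_0+\max\{w_1,w_2\})$.

*Proof:* See Appendix C. ∎

The proof rests on an extremal inequality. Fix $\mu,\nu\ge0$ and $\lambda_1,\lambda_2>0$, and set
$$c=1+\mu+\nu,\qquad \beta=\tau^2/(1-\tau^2).$$
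For independent $X_1,X_2\in\mathbb R^n$ of finite variance, let $A=X_1+N_1$, $B=X_2+N_2$ and
$$\begin{aligned}
\Phi={}&2I(X_1;A)+2I(X_2;B)+2\nu I(X_1,X_2;Y)\\
&-2cI(X_1,X_2;Z)-\lambda_1\operatorname{Var}X_1-\lambda_2\operatorname{Var}X_2 .
\end{aligned}$$
For scalar Gaussian inputs with variances $p_1,p_2$, this equals
$$f(p)=\log\frac x\tau+\log y+\nu\log\frac v\tau-c\log z-\lambda\cdot p, \tag{5}$$
where $x=\tau+p_1$, $y=1+p_2$, $v=\tau+p_1+p_2$ and $z=1+p_1+p_2$.

**Lemma 2.** Let $\tau\le1/20$, and suppose that some maximizer of $f$ on $[0,\infty)^2$ has $p_1<1-\tau$ and $p_2>0$. Then at least one of the following holds.

(i) For every $n$, $\max\Phi=n\max f$, and every maximizing pair is Gaussian with commuting covariance matrices.

(ii) $\mu\le1.5\tau^3$, $\lambda_1\ge0.9/\tau$, and every maximizer of $f$ satisfies $p_1\le4.5\tau^2\min\{1,p_2\}$.

Moreover, (i) holds for any $\tau<1$ whenever $\nu>\beta(1+\mu)$, with no assumption on the maximizers of $f$.

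*Proof:* See Appendix B. ∎

### B. Achievability

**Theorem 2** (Achievability and capacity). For every $\tau<1$ and all powers, $\mathcal G\subseteq\mathcal C$. Consequently, $\mathcal C=\mathcal G$ whenever (2) holds.

*Proof:* By approximating a policy from below, we may assume that it takes finitely many values with rational probabilities. For suitable arbitrarily large $n$, choose diagonal $n\times n$ matrices $\Lambda_1,\Lambda_2$ whose pairs of diagonal entries have the policy as their empirical law.

Let $O$ be a uniformly distributed orthogonal matrix and let $G_0,G_1,G_2$ be standard Gaussian vectors, all independent. Set
$$U=(O,G_0),\qquad X_i=\sqrt{P_i-Q_i}\,G_0+O\Lambda_i^{1/2}G_i .$$
The power constraints hold, and the last three bounds of (3) become those of (4). Also
$$h(Z|U)=\tfrac n2\log(2\pi e)+n\,\mathbb EC(p_1+p_2).$$

The vector $Z$ has the law of $OW$, where $W$ is independent of $O$ and has independent centered Gaussian coordinates. Their variances are bounded, are at least $1$, and have average $1+T(Q)$. In polar coordinates,
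$$h(Z)=h(|W|^2)+\log\frac{\pi^{n/2}}{\Gamma(n/2)}+\Big(\frac n2-1\Big)\mathbb E\log|W|^2 .$$
The first term is at least the entropy of one squared coordinate, so it is bounded below. By the law of large numbers, $|W|^2/n\to1+T(Q)$ in probability. Since $|W|^2$ dominates a $\chi_n^2$ variable, the negative parts of $\log(|W|^2/n)$ are uniformly integrable. Stirling's formula now gives
$$\liminf h(Z)/n\ge\tfrac12\log(2\pi e)+C(T(Q)).$$
Thus the first bound of (4) is reached in the limit, and Lemma 1 applies. The last assertion follows from Theorem 1(a). ∎

**Remark 1.** If $R_0=0$, ordinary coded time sharing can replace the rotation. Under (2), the secrecy capacity region of the two-user channel in [3], with perfect collective secrecy, is therefore the Gaussian region with power control.

### C. Suboptimality of Finite-Letter Superposition

**Theorem 3.** Suppose that (2) holds and that
$$2P_1(1+P_2-\tau)<\tau^2. \tag{6}$$
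Then $\mathcal C$ contains a point $(R_0^*,R_1^*,0)$, with $R_0^*>0$ and $R_1^*>F_1(P)$, that belongs to no $\mathcal S_n$.

*Proof:* See Appendix D. ∎

**Remark 2.** The function $F_1$ is nondecreasing in both powers. Hence, under (2) and (6), the constant-power regions of [3] and [6] are strictly suboptimal already at $R_0=0$.

### D. Examples

Take $\tau=1/20$. Theorem 2 gives the capacity region at every SNR if the powers are within a factor $80$ of each other. It also applies to any power ratio once both SNRs $P_i/\tau$ are at least $1/4$.

For equal powers $P_1=P_2=\varepsilon\le\tau^2/2$, Theorem 3 applies. As an illustration, use $p=(\tau^2/2,1)$ with probability $\varepsilon$. Otherwise let transmitter 2 be silent while transmitter 1 spends its remaining power. As $\varepsilon\to0$, this policy gives $R_1/\varepsilon\to9.50015\ldots$ together with $R_0/\varepsilon\to0.153\ldots$. Constant powers give $F_1(P)/\varepsilon\to9.5$. The gain in $R_1$ is small, but it is of first order in the power.

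## IV. Conclusions

Under (2), the secrecy capacity region of the Gaussian MAWC-CM is the explicit region (4). If (6) also holds, superposition coding on a fixed number of letters cannot attain it. We have not determined the full region for $1/20<\tau<1$, or for the small and very unbalanced powers excluded by (2). In those cases, Theorems 1(b) and 2 give its support function on an explicit cone of directions.

## Appendix A: Proof for Lemma 1

Theorem 2 of [6] states the following. For a law $p(u)\prod_ip(v_i|u)p(x_i|v_i)$, nonnegative rates are achievable if
$$\begin{aligned}
R_0&\le I(U;Z),\\
R_i&\le I(V_i;Y|V_j,U)-I(V_i;Z|U),\quad\{i,j\}=\{1,2\},\\
R_1+R_2&\le I(V_1,V_2;Y|U)-I(V_1,V_2;Z|U),\\
R_0+R_1+R_2&\le I(V_1,V_2;Y)-I(V_1,V_2;Z|U).
\end{aligned}$$
As in [6, Theorem 5], this extends to power-constrained Gaussian channels by the usual discretization. Taking $V_i=(U,X_i)$ gives (3). The last bound is then redundant, because $I(U;Y)\ge I(U;Z)$.

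Other choices of $V_i$ do not help. Indeed,
$$I(V_1;Y|V_2,U)\le I(V_1;Y|X_2,U),\qquad I(X_1;Y|X_2,V_1,U)\ge I(X_1;Z|V_1,U),$$
so the bound on $R_1$ is at most that in (3). The same holds for $R_2$ and, by degradedness, for the sum. Time sharing can be included in $U$.

Conversely, take a sequence of codes and set $U=W_0$. Secrecy and Fano's inequality give $I(W_1,W_2;Z|U)=o(n)$. Hence, for nonempty $\mathcal K\subseteq\{1,2\}$,
$$\begin{aligned}
n\sum_{i\in\mathcal K}R_i&\le I(W_{\mathcal K};Y|Z,U)+o(n)\le I(X_{\mathcal K};Y|Z,U)+o(n)\\
&=I(X_{\mathcal K};Y|U)-I(X_{\mathcal K};Z|U)+o(n).
\end{aligned}$$
Finally, $I(X_i;Y|U)\le I(X_i;Y|X_j,U)$ and $nR_0\le I(U;Z)+o(n)$. ∎

## Appendix B: Proof for Lemma 2

### 1) Maximizers and scores

Mutual information across a Gaussian channel is weakly continuous on sets of inputs with bounded second moment [12], and it grows at most logarithmically in that moment. We may center the inputs. Since $\lambda_i>0$, tightness and lower semicontinuity of second moments show that $\Phi$ attains its maximum.

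Fix a centered maximizer. Rotate both inputs so that the Fisher information matrix of $Z$ is diagonal, and fix one coordinate. In scalar formulas below, a vector stands for its component in this coordinate. Conditioning is always on whole vectors.

For $W\in\{A,B,Y,Z\}$, let $\rho_W$ be this component of the score $\nabla\log p_W(W)$, and let $J_W=\|\rho_W\|^2$. Write
$$J_A=\frac1{\tau+q_1},\quad J_B=\frac1{1+q_2},\quad J_Y=\frac1{\tau+q_Y},\quad J:=J_Z=\frac1{1+q_Z}.$$

We use two standard identities [9]. If $W'$ is $W$ plus an independent vector, then $\mathbb E[\rho_W|W']=\rho_{W'}$. If $W$ has an independent summand $N\sim\mathcal N(0,\sigma^2I)$, then $\mathbb E[N|W]=-\sigma^2\rho_W$. In particular, all the $q$'s are nonnegative, $J_Y\ge J$, and $q_2\le q_Z<1/J$.

Set
$$s_1=A+\frac{\rho_A}{J_A},\quad s_2=B+\frac{\rho_B}{J_B},\quad s_Y=Y+\frac{\rho_Y}{J_Y},\quad r=Z+\frac{\rho_Z}J,$$
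$$K_i=\|X_i\|^2,\quad k_i=K_i-q_i,\quad \Delta=q_1+q_2-q_Z,\quad D=q_Z-q_Y.$$
Since $\langle W,\rho_W\rangle=-1$, each of $s_1,s_2,s_Y,r$ is orthogonal to its own score, and
$$\|s_i\|^2=k_i,\qquad M:=\|r\|^2=k_1+k_2+\Delta,\qquad\|s_Y\|^2=M+D. \tag{7}$$

Suppose $k_1=k_2=0$ in every coordinate. Then $A$ and $B$ have diagonal linear scores, so $X_1$ and $X_2$ are Gaussian with diagonal covariances, and $\Phi\le n\max f$. If this happens for every maximizer in every dimension, (i) holds. We therefore assume from now on that $k_1+k_2>0$ in the chosen coordinate.

### 2) Optimality conditions

Put $u=cJ-\nu J_Y$, so that $u\le(1+\mu)J$. Adding a small independent Gaussian to this coordinate of $X_i$ cannot increase $\Phi$. By de Bruijn's identity,
$$H_1:=\lambda_1+u-J_A\ge0,\qquad H_2:=\lambda_2+u-J_B\ge0. \tag{8}$$

Next, multiply this coordinate of $X_i$ by $1+\epsilon$. For an output $W$ containing $X_i$, the derivative of $h(W)$ at $\epsilon=0$ is $-\langle\rho_W,X_i\rangle$ [15]. For $i=2$ this gives
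$$-\langle\rho_B+\nu\rho_Y-c\rho_Z,X_2\rangle=\lambda_2K_2. \tag{9}$$
Adding the corresponding equation for $i=1$ yields
$$q_1J_A+q_2J_B+\nu q_YJ_Y-cq_ZJ=\lambda_1K_1+\lambda_2K_2.$$
By (8), this is the same as
$$u\Delta=\lambda_1k_1+\lambda_2k_2+q_1H_1+q_2H_2+\nu J_YD. \tag{10}$$

Finally, reweight the law of $X_2$ by $1\pm\epsilon g(X_2)$, where $g$ is bounded and has mean zero. The second difference of $h(W)$ is $-\epsilon^2\|\mathbb E[g|W]\|^2+O(\epsilon^4)$. That of $\operatorname{Var}X_2$ is at most $-2\epsilon^2\langle g,X_2\rangle^2$. The second difference of $\Phi$ is nonpositive. Letting $g$ tend in $L^2$ to the chosen coordinate of $X_2$, we obtain
$$\|\mathbb E[X_2|B]\|^2+\nu\|\mathbb E[X_2|Y]\|^2-c\|\mathbb E[X_2|Z]\|^2\ge\lambda_2K_2^2 .$$
Let $\xi_W=\mathbb E[X_2|W]+q_2\rho_W$, so that $\xi_B=s_2$. Expanding the squares and using (8) and (9),
$$k_2+\nu\|\xi_Y\|^2-c\|\xi_Z\|^2\ge\lambda_2k_2^2-q_2^2H_2\ge-q_2^2H_2. \tag{11}$$

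### 3) Projection inequalities

The score identities give
$$\mathbb E[s_i|Z]=\mathbb E[X_i|Z]+q_i\rho_Z,\qquad r=\mathbb E[X_1+X_2|Z]+q_Z\rho_Z,\qquad\mathbb E[s_Y|Z]=r-D\rho_Z.$$
Put $\kappa_i=\langle s_i,r\rangle$. Since $r\perp\rho_Z$,
$$\kappa_1+\kappa_2=M,\qquad\langle s_Y,r\rangle=M. \tag{12}$$

Let $r_0=\mathbb E[r|N_2]$ and $r_i=\mathbb E[r|X_i,N_2]-r_0$. These are projections of $r$ onto mutually orthogonal subspaces. With $\varphi=\|r_0\|^2$ and $\gamma_i=\|r_i\|^2$, we thus have $\varphi+\gamma_1+\gamma_2\le M$.

The variable $r$ has mean zero. If the chosen coordinate has index $j$, the inner product of $r$ with coordinate $l$ of $N_2$ is $\delta_{jl}-\mathbf J_{jl}/\mathbf J_{jj}$, where $\mathbf J$ is the Fisher information matrix of $Z$. This vanishes for every $l$, because $\mathbf J$ is diagonal. So the Hermite expansion of $r_0$ starts at degree two.

Conditioning on $N_1$ multiplies the squared norm of a degree-$d$ Hermite component by $\tau^d$. Therefore
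$$\begin{aligned}
\|\mathbb E[r|X_1,N_1]\|^2&\le\gamma_1+\tau^2\varphi,\\
\|\mathbb E[r|X_2,N_2]\|^2&=\gamma_2+\varphi,\\
\|\mathbb E[r|X_1,X_2,N_1]\|^2&\le M-(1-\tau^2)\varphi .
\end{aligned}\tag{13}$$

By (7), (12) and the last line of (13), $2M\le(M+D)+M-(1-\tau^2)\varphi$. Hence $D\ge(1-\tau^2)\varphi\ge0$.

For $\theta,\theta'\in(0,1]$, the first two lines of (13) give
$$2M=2\kappa_1+2\kappa_2\le k_1/\theta+\theta(\gamma_1+\tau^2\varphi)+k_2/\theta'+\theta'(\gamma_2+\varphi),$$
and so
$$\Delta\le(1/\theta-1)k_1+(1/\theta'-1)k_2+(\tau^2\theta+\theta'-1)\varphi .$$
Taking first $\theta'=1$ and then $\theta'=1-\tau^2\theta$, we get
$$\Delta\le(1/\theta-1)k_1+\beta\theta m,\qquad m:=\min\{k_2,D\}. \tag{14}$$

We also need a lower bound on $\|\xi_Z\|$. From $2\kappa_2\le k_2+M-\gamma_1$ we get $\gamma_1\le2\kappa_1-k_1-\Delta$. If $\Delta\ge0$, the inequality $\kappa_1^2\le k_1(\gamma_1+\tau^2\varphi)$ then implies $(\kappa_1-k_1)^2\le\tau^2k_1M$. Since $\langle\xi_Z,r\rangle=\kappa_2$, for $\Delta\ge0$ and any $t>0$ we have
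$$\|\xi_Z\|^2\ge2\kappa_2-M=M-2\kappa_1\ge k_2-k_1+\Delta-k_1/t-\tau^2tM. \tag{15}$$

### 4) Consequences for the chosen coordinate

If $u\le0$, then $\lambda_i>|u|$ by (8), while $u\Delta\le|u|(k_1+k_2)$ because $M\ge0$. This contradicts (10). Thus $u>0$. Then (10) gives $\Delta>0$, and (14) with $\theta=1$ gives $m>0$. Put
$$t=u/\lambda_1,\qquad a=t/(1+t),\qquad\Omega=\lambda_2k_2+q_2H_2+\nu J_YD.$$
By (10), and by (14) with $\theta=a$,
$$\Omega/u\le\Delta-k_1/t\le\beta am. \tag{16}$$
In particular,
$$\lambda_2\le\beta au,\qquad\nu\le\beta au/J_Y\le\beta a(1+\mu). \tag{17}$$
No bound on $\tau$ has been used so far, so (17) proves the last sentence of the lemma.

From now on, $\tau\le1/20$. Then $\beta\le1.003\tau^2$, $\beta\le0.0502\tau$ and $\beta\le1/399$.

By (16), $k_1\le t\Delta$. Apply (14) with $\theta=1$, and also with $\theta=2t$ when $t<1/2$. This gives
$$\Delta\le\beta m\min\{1,4t\},\qquad \eta:=k_1/k_2\le\beta t\min\{1,4t\}. \tag{18}$$

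We have $\xi_Y=s_Y+(\Delta+D)\rho_Y-\mathbb E[s_1|Y]$ and $s_Y\perp\rho_Y$. Since $\Delta\le\beta D$ and $\tau+q_Z\le1/J\le c/u$,
$$D+(\Delta+D)^2J_Y\le(1+\beta)^2J_YD(\tau+q_Z)\le(1+\beta)^2\frac cuJ_YD.$$
The inequality $\|g+g'\|^2\le1.05\|g\|^2+21\|g'\|^2$ now gives
$$\|\xi_Y\|^2\le1.05M+21k_1+1.056\,\frac cuJ_YD .$$

Insert this bound, (15), (16) and $q_2\le c/u$ into (11). The terms in $H_2$ cancel, and we are left with
$$(\mu+\nu)k_2+\frac cu\lambda_2k_2\le c(k_1+\beta tM)+\nu(1.05M+21k_1)+0.056\,c\beta ak_2 .$$
Divide by $ck_2$, and use $M\le(1+\eta+\beta)k_2$ and $\nu\le c\beta a$. The result is
$$\frac\mu c+\frac{\lambda_2}u\le\eta+\beta t(1+\eta+\beta)+\beta a(0.11+23\eta).$$
By (18) and $a\le\min\{1,t\}$, it follows that
$$\frac\mu c+\frac{\lambda_2}u\le L\beta t,\qquad L=\begin{cases}2.35&\text{if }\beta t\le0.17,\\1.34&\text{if }t\le0.055.\end{cases} \tag{19}$$

Finally, $q_1-\Delta=q_Z-q_2\ge0$, and (8) gives
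$$(q_1-\Delta)J^2\le J_B-J\le\lambda_2+\mu J\le cJ\Big(\frac\mu c+\frac{\lambda_2}u\Big).$$
Also $\Delta\le4\beta tD\le4\beta t/J$ and $t/J\le c/\lambda_1$. Whenever (19) applies, therefore,
$$q_1\le(4+Lc)\,c\beta/\lambda_1. \tag{20}$$

### 5) Bounds on the multipliers

In the notation of (5), put $\bar u=c/z-\nu/v$. Then $\partial_1f=1/x-\bar u-\lambda_1$ and $\partial_2f=1/y-\bar u-\lambda_2$. In this step, $x,y,z,v,\bar u$ refer to the maximizer assumed in the lemma, so that
$$x<1<y,\qquad1/y=\lambda_2+\bar u,\qquad1/x\le\lambda_1+\bar u .$$
From $\bar u\le1/y$ and (17),
$$1+\mu\le\frac zy+\frac{\nu(1-\tau)}v\le2-\tau+\frac{\tau(1+\mu)}{1+\tau}.$$
Thus $u\le1+\mu\le2.05$, and $\lambda_2,\nu\le2.05\beta\le0.0052$.

*We claim that $\lambda_1\ge1/10$.* Otherwise $x>10/11$ and $y<10/9$, so the maximizer is interior. Its Hessian in the direction $(x^2,y^2)$ is nonpositive, which reads
$$(x^2+y^2)\big(\bar u-\nu(1-\tau)/v^2\big)\le z=x+y-\tau .$$
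Substitute $x^2\bar u=x-\lambda_1x^2$ and $y^2\bar u=y-\lambda_2y^2$. Since $v\ge x$,
$$\tau\le\lambda_1x^2+\lambda_2y^2+\nu\frac{x^2+y^2}{v^2}\le\lambda_1+(1.24+2.5)(2.05\beta).$$
Hence $\lambda_1\ge0.61\tau$ and $\beta t\le0.17$, and (19) gives $\mu/c\le0.4$. On the other hand,
$$c\ge z\bar u=1+\frac{x-\tau}y-\lambda_2z\ge1.76,$$
so $\mu/c=1-(1+\nu)/c>0.42$. This contradiction proves the claim.

Now $t\le20.5$, so (17) and (19) give $c\le1.15$, and (20) gives $q_1\le0.02/\lambda_1$. By (8),
$$1\le(\tau+q_1)(\lambda_1+u)\le\tau\lambda_1+0.0775+0.023/\lambda_1 .$$
With $\lambda_1\ge1/10$, this yields $\tau\lambda_1\ge0.69$, so $\lambda_1\ge13$. Using the inequality again gives $\tau\lambda_1\ge0.92$.

Thus $t\le1.25\tau$. Then (17) and (19) give $c\le1.001$, and so $t\le1.09\tau\le0.055$. We may now take $L=1.34$ in (19) and (20). With (17) and $u\le c$, we obtain
$$\lambda_2+\mu\le1.5\tau^3,\qquad\nu\le1.1\tau^3,\qquad q_1\le5.85\tau^3 . \tag{21}$$
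One more use of (8) gives
$$\lambda_1\ge\frac1\tau-\frac{q_1}{\tau^2}-1-\mu\ge\frac1\tau-1-5.9\tau. \tag{22}$$
The first two assertions of (ii) are proved.

### 6) The maximizers of $f$

Let $p$ be any maximizer of $f$ with $p_1>0$, and let $x,y,z,v,\bar u$ now refer to it. Then $1/x=\lambda_1+\bar u$, and $\bar u\ge1/z-0.06\tau$ by (21). By (22),
$$\frac{p_1}{\tau x}=\frac1\tau-\frac1x\le1-\frac1z+6\tau\le1.3 .$$
Hence $x\le1.07\tau$ and $p_1\le1.4\tau^2\le0.0035$. If $p_2\ge0.1$, it follows that
$$p_1\le1.07\tau^2\big(\min\{1,p_2\}+0.3035\big)\le4.5\tau^2\min\{1,p_2\}.$$

Suppose instead that $p_2<0.1$. Then $\bar u\ge0.9$. Compare $p$ with $p'=(p_1+\delta,p_2+1.2)$, where $\delta=0.44x^2$. In passing to $p'$, the quantity $\log(z/y)$ grows by at most $\delta/2.2$, $\log z$ grows by at most $1.2$, and $\log(v/z)$ does not decrease. Therefore
$$f(p')-f(p)\ge-\frac{\delta^2}{2x^2}+\Big(0.9-\frac1{2.2}\Big)\delta-1.2(\lambda_2+\mu)\ge0.096\tau^2-1.8\tau^3>0 .$$
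This contradicts maximality and completes the proof of (ii). ∎

## Appendix C: Proof for Theorem 1

The laws of policies form a convex, weakly compact set. The four bounds in (4) are nonnegative, concave and upper semicontinuous on it. So $\mathcal G$ is compact, convex and closed under decreasing rates.

By Lemma 1, it suffices to prove $w\cdot R\le\max_{R'\in\mathcal G}w\cdot R'$ for each $R$ satisfying (3) and each relevant $w\ge0$. By symmetry and continuity, assume $w_0>0$, $w_1>0$ and $w_1\ge w_2$.

### 1) Reduction to one parameter

For a policy, define
$$\mathcal L_\alpha=w_0\big[C(T(Q))-\mathbb EC(p_1+p_2)\big]+\alpha\,\mathbb EF_1+(w_1-\alpha)\,\mathbb EF_{12},$$
and let $\psi(\alpha)$ be its maximum over policies. Since $F_1+F_2\ge F_{12}$, the rates $R_1=\min\{\mathbb EF_1,\mathbb EF_{12}\}$ and $R_2=\mathbb EF_{12}-R_1$ satisfy (4). The minimax theorem then gives
$$\max_{R'\in\mathcal G}w\cdot R'=\min_{0\le\alpha\le w_1-w_2}\psi(\alpha).$$
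Let $\alpha^*$ be the smallest minimizer of the continuous function $\psi$ on this interval.

For the variables in (3), put $Q_i'=\mathbb E|X_i-\mathbb E[X_i|U]|^2/n$. Conditional independence and the Cauchy–Schwarz inequality give $\mathbb E|X_1+X_2|^2\le nT(Q')$. Hence
$$I(U;Z)\le nC(T(Q'))-I(X_1,X_2;Z|U). \tag{23}$$

### 2) The case $\alpha^*=0$

Write $I(X_1,X_2;Y|U)=nC(s/\tau)$, where $0\le s\le Q_1'+Q_2'$. The conditional entropy power inequality gives $I(X_1,X_2;Z|U)\ge nC(s)$. Choose a deterministic policy $p\le Q'$ with $p_1+p_2=s$. By (3) and (23), $w\cdot R\le\mathcal L_0\le\psi(0)$.

### 3) The case $\alpha^*>0$

Fix $0<\alpha<\alpha^*$ and a policy attaining $\psi(\alpha)$. We show that $w\cdot R\le\psi(\alpha)$. Letting $\alpha\uparrow\alpha^*$ then finishes the proof.

Set $\mu=w_0/\alpha$ and $\nu=(w_1-\alpha)/\alpha$. Regard $Q\le P$ as a separate variable, subject to $\mathbb Ep\le Q$. This concave problem is strictly feasible, so it has multipliers $\lambda\ge0$ with the following properties.

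- The policy is supported on maximizers of $f$.
- Its mean $Q$ maximizes $\chi(\tilde Q):=\mu\log(1+T(\tilde Q))+\lambda\cdot\tilde Q$ over all real $\tilde Q\le P$.
- $2\psi(\alpha)/\alpha=\chi(Q)+\max f$.

Both multipliers are positive, since otherwise $\chi$ would be unbounded.

We next check that Lemma 2(i) holds. In case (b), we have $w_1-\alpha\ge w_2>\tau^2(w_0+w_1)$, which is equivalent to $\nu>\beta(1+\mu)$.

In case (a), the inequality $\psi(\alpha)>\psi(\alpha^*)$ forces $\mathbb EF_1<\mathbb EF_{12}$. Since
$$F_1-F_{12}=C(p_2)-C\big(p_2/(\tau+p_1)\big),$$
some maximizer of $f$ has $p_1<1-\tau$ and $p_2>0$. So Lemma 2 applies. Suppose that (ii) holds. Then $Q_1\le4.5\tau^2\min\{1,P_2\}$. If $Q_1<P_1$, stationarity of $\chi$ gives
$$P_1-Q_1=\frac{\mu^2(P_2-Q_2)}{\lambda_1^2(1+T(Q))^2}\le3\tau^8\min\{1,P_2\}.$$
Whether or not $Q_1<P_1$, we get $P_1<5\tau^2\min\{1,P_2\}$, contrary to (2). Thus (i) holds.

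Finally, $w\cdot R\le w_0R_0+\alpha R_1+(w_1-\alpha)(R_1+R_2)$, and
$$I(X_1;Y|X_2,U)-I(X_1;Z|U)=I(X_1;A|U)+I(X_2;B|U)-I(X_1,X_2;Z|U).$$
Apply (i) to the conditional laws given $U$, and use (3) and (23). This gives
$$\frac2\alpha\,w\cdot R\le\chi(Q')+\max f\le\frac2\alpha\psi(\alpha).\qquad∎$$

## Appendix D: Proof for Theorem 3

### 1) The rate point

Let $R_1^*$ be the maximum of $\mathbb EF_1$ over policies, and call a policy optimal if it attains this maximum. Let $c_*$ be the minimum of $\mathbb EC(p_1+p_2)$ over optimal policies. Put $R_0^*=C(P_1+P_2)-c_*$.

Take $\mu=\nu=0$ in (5). There are multipliers $\lambda\ge0$ with $2R_1^*=\max f+\lambda\cdot P$, and every optimal policy is supported on maximizers of $f$.

Since $R_1^*>0$, some maximizer has $p_1>0$, and there $\lambda_2\ge1/y-1/z>0$. By (6), $P_1<\tau^2$, so some maximizer has $p_1<\tau^2$. Hence $\lambda_1\ge1/(\tau+\tau^2)-1>1$.

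It follows that every optimal policy has mean $P$, and that every maximizer of $f$ has $p_1<1-\tau$. Thus $F_1\le F_{12}$ at every maximizer, and $(R_0^*,R_1^*,0)\in\mathcal G=\mathcal C$. Some maximizer has $p_2>0$, so Lemma 2 applies. Averaging (ii) would contradict (2), so (i) holds.

At $p=P$, the second derivative of $F_1$ in the direction $(x^2,y^2)$ is positive exactly when $x^2+y^2>z^2$. This is condition (6), so $R_1^*>F_1(P)$. However, $F_1$ is concave on each line where $p_1+p_2$ is constant. Therefore
$$p_1+p_2\text{ is nonconstant under every optimal policy.} \tag{24}$$
In particular, $R_0^*>0$ by strict concavity of $C$.

### 2) The point lies in no $\mathcal S_n$

Fix $n$, and suppose that a sequence of triples satisfying (3) converges to $(R_0^*,R_1^*,0)$. With $Q'$ as in Appendix C, and $\Phi$ evaluated on the conditional laws given $U$,
$$2nR_1\le\mathbb E\Phi+n\lambda\cdot Q'\le n\max f+n\lambda\cdot P=2nR_1^* .$$
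Hence $Q'\to P$ and $\mathbb E\Phi\to n\max f$. In particular, the conditional means $\mathbb E[X_i|U]$ tend to zero in $L^2$.

Regard the pair of centered conditional laws as a random element of the space of pairs of laws, with the weak topology. Its expected second moments are bounded, so along a subsequence it converges in distribution. Because $\Phi$ is upper semicontinuous and bounded above, the limit is almost surely a maximizer. By Lemma 2(i), it is a Gaussian pair with random commuting covariances $\mathbf K_1,\mathbf K_2$.

The mutual information terms are continuous on sets of bounded second moment and grow only logarithmically, so their expectations converge. A uniformly chosen pair $p$ of joint eigenvalues of $\mathbf K_1,\mathbf K_2$ is therefore an optimal policy, and
$$I(X_1,X_2;Z|U)\to n\,\mathbb EC(p_1+p_2)\ge nc_* .$$
The bound on $R_0$ now forces $\liminf I(X_1,X_2;Z)\ge nC(P_1+P_2)$. Also $\mathbb E|Z|^2\to n(1+P_1+P_2)$. Thus $Z$ converges to $\mathcal N(0,(1+P_1+P_2)I)$ in relative entropy.

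But $Z$ also converges in law to the mixture of the laws $\mathcal N(0,I+\mathbf K_1+\mathbf K_2)$. Comparing second and fourth moments in each direction shows that such a mixture is Gaussian only if its covariance is almost surely constant. So $\mathbf K_1+\mathbf K_2=(P_1+P_2)I$ almost surely, which contradicts (24). ∎
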